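# Optimal input-to-state stability gains from fully discrete approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-dimensional approximations have recently been used to bound the input-to-state stability (ISS) gains of analytic control systems from above. We show that they determine the optimal gain, and that analyticity is not needed. We consider an exponentially stable $C_0$-semigroup on a Banach space with an $L^\infty$-admissible control operator. The spatial discretization only has to approximate the inverse generator and the steady-state map in operator norm, with errors $\varepsilon_n$ and $\delta_n$. It need not be stable. The optimal input gains of the implicit Euler schemes with step sizes $\tau_n\to0$ then converge to the optimal input gain of the system, provided that $\varepsilon_n=O(\tau_n/|\log\tau_n|)$ and $\delta_n=o(\sqrt{\tau_n})$. For analytic semigroups, $\varepsilon_n=o(\tau_n)$ and $\delta_n=o(1/|\log\tau_n|)$ suffice. Each pair of conditions is also necessary for convergence throughout the respective class. For analytic systems with a fractionally regular control operator, we prove an error bound of optimal worst-case order. In a wave equation example, the semidiscrete gains diverge while the fully discrete gains converge to the exact value.

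## 1. Introduction

Input-to-state stability (ISS), introduced in [14], bounds the state of a system by its initial value and the size of its input. For infinite-dimensional systems, the qualitative theory is well developed [1, 12]. The best constants, however, are known mainly for special models such as one-dimensional parabolic equations [9]. It is therefore natural to ask whether they can be recovered from a discretization.

We study linear systems

$$\dot x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,\tag{1.1}$$

with Banach spaces $X$ of states and $U$ of inputs. Here $A$ generates an exponentially stable $C_0$-semigroup $S$, and $B$ may be unbounded. This includes boundary control systems

$$\dot x(t)=\mathfrak Ax(t),\qquad \mathfrak Dx(t)=u(t),\qquad x(0)=x_0.\tag{1.2}$$

We look for the smallest gains $\beta$ and $\gamma$ in the estimate

$$\|x(t)\|\le\beta(\|x_0\|,t)+\gamma(\|u\|_{L^\infty(0,t;U)}),\tag{1.3}$$

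using finite-dimensional approximations

$$\dot x_n(t)=A_nx_n(t)+B_nu(t).\tag{1.4}$$

The closest earlier work is that of Hillebrecht and Unger [8], which is motivated by error certification for physics-informed neural networks. Their Theorem 3.7 expresses upper bounds for the gains through limits of quantities computed from (1.4). It assumes uniform sectoriality, convergence of the semigroups, norm convergence of the resolvents, and convergence of $B_n$ in a fractional space $X_{-1+\alpha}$ with $\alpha>0$. The bounds are in general not optimal. Hyperbolic problems and Neumann or mixed boundary conditions are left open there.

Lasiecka and Triggiani [11] and Lasiecka [10] obtained convergence rates for uniformly analytic semidiscretizations with unbounded control operators, as part of the approximation theory for Riccati equations. Talitckii and Peet [16] bound the error of rational approximations of PDE transfer functions on bounded frequency ranges. In finite dimensions, Blanchini and Sznaier [3] approximate peak-to-peak gains from above by the explicit Euler method.

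We use the implicit Euler scheme

$$x^k-x^{k-1}=\tau\,(A_nx^k+B_nu^k).\tag{1.5}$$

Let $\varepsilon_n$ and $\delta_n$ bound the operator norm errors of the discrete inverse generator and of the discrete steady-state map, and let $\tau_n\to0$. We prove the following.

1. For every $L^\infty$-admissible $B$, the optimal input gain of (1.5) converges to that of (1.1) if $\varepsilon_n=O(\tau_n/|\log\tau_n|)$ and $\delta_n=o(\sqrt{\tau_n})$. For analytic $S$, the conditions relax to $\varepsilon_n=o(\tau_n)$ and $\delta_n=o(1/|\log\tau_n|)$. The optimal $\beta$ is recovered for almost every $t$ (Theorem 3.6). Such step sizes exist whenever $\varepsilon_n,\delta_n\to0$.
2. These conditions are exact for the two classes of systems. If positive null sequences violate them, then convergence fails for some system and some approximations with the given accuracies (Theorem 3.8).
3. If $S$ is analytic and $B$ has regularity of order $\alpha\in(0,1)$, a suitable step size gives an error $O(\varepsilon_n^\alpha+\delta_n|\log\delta_n|)$. No method using the same data has a better worst-case order (Theorem 3.9).

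Writing the error equation in terms of the inverse generator is a classical device from [4]. The time discretization is handled with the Szász–Mirakyan operators [15] and a Post–Widder argument. To allow $O$ rather than $o$ in the first condition, we use a recent theorem of Arora, Preußler, and Schwenninger [1].

**Organization of the manuscript.** Section 2 fixes the setting and compares it with [8]. Section 3 contains the three results above, and Section 4 transfers them to boundary control systems. Two examples follow in Section 5 and a discussion in Section 6.

**Notation.** Spaces are real or complex, $\mathfrak L(X,Y)$ denotes the bounded operators, and $e_m$ is the $m$th unit vector. For a sequence $y$ we put $(\nabla y)^k=y^k-y^{k-1}$. The space $\ell^\infty_-(X)$ consists of the bounded sequences $(y^k)_{k\le0}$ in $X$. An operator sequence $(a_j)_{j\ge0}$, extended by zero for $j<0$, acts on it by $(a*y)^k=\sum_{j\ge0}a_jy^{k-j}$. We write $\|a\|_1=\sum_j\|a_j\|$.

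## 2. Preliminaries and problem statements

We first identify the optimal gains, then define their discrete counterparts and state the problems.

### 2.1. Control systems and optimal ISS gains

Throughout, we assume that

$$\|S(t)\|\le Me^{-\omega t}\quad\text{for some }M\ge1,\ \omega>0,\tag{2.1}$$

which is necessary for ISS. Under (2.1), the semigroup is analytic exactly if

$$\|AS(t)\|\le M_1/t\quad\text{for all }t>0\tag{2.2}$$

and some $M_1$ [6, Thm. II.4.6]. Let $X_{-1}$ be the completion of $X$ in the norm $\|A^{-1}\cdot\|$, let $A_{-1}$ and $S_{-1}$ be the extensions of $A$ and $S$, and let $B\in\mathfrak L(U,X_{-1})$. We define

$$G=A^{-1},\qquad D=-A_{-1}^{-1}B\in\mathfrak L(U,X),\qquad \Phi u=\int_0^\infty S_{-1}(t)Bu(t)\,dt\in X_{-1}$$

for $u\in L^\infty(0,\infty;U)$. The vector $Dv$ is the steady state for the constant input $v$.

**Definition 2.1.** The operator $B$ is *admissible* if $\Phi u\in X$ for all compactly supported $u\in L^\infty(0,\infty;U)$. In that case, the closed graph theorem and (2.1) show that $\Phi$ is bounded from $L^\infty(0,\infty;U)$ to $X$, and we put $\gamma^*=\|\Phi\|$. Otherwise we put $\gamma^*=\infty$.

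Let $B$ be admissible. Constant inputs give $\|D\|\le\gamma^*$, and splitting the integral at $t$ gives

$$\|\Phi u\|\le\gamma^*\|u\|_{L^\infty(0,t;U)}+Me^{-\omega t}\gamma^*\|u\|_\infty .\tag{2.3}$$

The mild solution of (1.1) is $x(t)=S(t)x_0+\Phi(\mathbf 1_{[0,t]}u(t-\cdot))$. Hence (1.3) holds with $\beta(s,t)=\|S(t)\|s$ and $\gamma(s)=\gamma^*s$. Taking $u=0$ or $x_0=0$ and using (2.3) shows that every pair of ISS gains dominates these two functions. We call them the *optimal gains*.

**Lemma 2.2** ([1, Prop. 2.1, Rem. 2.2(b)]). *If $B$ is admissible, then*
$$\eta(t):=\sup_{\|u\|_\infty\le1}\|\Phi(\mathbf 1_{[0,t]}u)\|\to0\quad\text{as }t\to0.$$

### 2.2. Fully discrete approximations

**Definition 2.3.** An *approximation* consists of a finite-dimensional space $X^n$, bounded linear maps $P_n\colon X\to X^n$ and $E_n\colon X^n\to X$ with $P_nE_n=I$, an invertible $A_n\in\mathfrak L(X^n)$, and $B_n\in\mathfrak L(U,X^n)$. Put $G_n=E_nA_n^{-1}P_n$ and $D_n=-E_nA_n^{-1}B_n$. The approximation has *accuracy* $(\varepsilon,\delta)$ if

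$$\|G_n-G\|_{\mathfrak L(X)}\le\varepsilon,\qquad\|D_n-D\|_{\mathfrak L(U,X)}\le\delta .$$

The scheme (1.5) is *stable* if $|1-\tau\mu|>1$ for all complex eigenvalues $\mu$ of $A_n$. We then set $J_n=(I-\tau A_n)^{-1}$ and

$$\gamma_{n,\tau}=\sup_{\|v_j\|\le1}\Big\|\tau\sum_{j\ge0}E_nJ_n^{j+1}B_nv_j\Big\|,\qquad \beta_{n,\tau}(t)=\big\|E_nJ_n^{\lceil t/\tau\rceil}P_n\big\|.$$

These are the optimal gains of the scheme, measured in the norm of $X$. By duality, $\gamma_{n,\tau}$ is the maximum of $\tau\sum_{j\ge1}\|(E_nJ_n^jB_n)'x'\|$ over the unit ball of the finite-dimensional space $(E_nX^n)'$. For an unstable scheme we put $\gamma_{n,\tau}=\infty$.

For comparison, $\gamma_n^*$ denotes the optimal input gain of (1.4) in the norm $\|E_n\cdot\|$. We put $\gamma_n^*=\infty$ if $A_n$ is not Hurwitz.

### 2.3. Problem statements

**Problem 2.4.** Given approximations with accuracies $(\varepsilon_n,\delta_n)\to(0,0)$, find all step sizes $\tau_n\to0$ that guarantee $\gamma_{n,\tau_n}\to\gamma^*$.

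**Problem 2.5.** For a boundary control system, construct such approximations and determine their accuracy without using $A_{-1}$ or $B$.

Our assumptions relate to the hypotheses (A1)–(A5) of [8, Problem 2.18] as follows.

(i) The norm convergence of the resolvents in (A4) gives $\|G_n-G\|\to0$. Indeed, $R_n=E_n(z+A_n)^{-1}P_n$ satisfies $G_n(I-zR_n)=R_n$, and $I-zR_n$ converges to the invertible operator $A(z+A)^{-1}$.

(ii) The proof of [8, Thm. 3.7] rests on the strong convergence $E_n(-A_n)^{\alpha-1}B_n\to(-A_{-1})^{\alpha-1}B$. Multiplying by $E_n(-A_n)^{-\alpha}P_n\to(-A)^{-\alpha}$ [8, Lem. 3.4] gives $D_n\to D$ strongly. This is norm convergence if $\dim U<\infty$. Corollary 3.7 treats strong convergence for general $U$.

(iii) The convergence in (ii) has to be assumed, since (A1)–(A5) alone do not imply it. Take $X=\ell^2$, $A=-\operatorname{diag}(m^4)$, and $B=e_1$, so that $\gamma^*=1$. On $X^n=\operatorname{span}\{e_1,\dots,e_n\}$, $n\ge2$, let $B_n=e_1+ne_n$ and $A_n=Q_nAQ_n^{-1}$. Here $Q_n$ is the plane rotation taking $e_n$ to $B_n/\|B_n\|$. Since $A_n\le-I$ is self-adjoint and $\|Q_n-I\|\le1/n$, conditions (A1)–(A4) hold. So does (A5), because $\|(-A)^{-1/2}(B_n-B)\|=1/n$. Yet $\|(-A_n)^{-1/2}B_n\|=\sqrt{1+n^2}/n^2\to0$, so the formula of [8, Thm. 3.7] would return the gain zero.

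## 3. Approximation of the optimal ISS gains for control systems

We first discretize in time only (Lemmas 3.1 and 3.2). We then treat the spatial discretization as a perturbation (Lemma 3.3) and estimate this perturbation (Lemmas 3.4 and 3.5).

In this section, $0<\tau\le1/e$ and $\lambda=\log(1/\tau)\ge1$. The constants $C,c>0$ depend only on $M$ and $\omega$, and on $M_1$ in the analytic case. We put

$$J=(I-\tau A)^{-1},\qquad a_j=J^j(I-J)=-\tau AJ^{j+1}\quad(j\ge0),\qquad b=\nabla a .$$

Let $p_j(s)=e^{-s}s^j/j!$. As a function of $s>0$, this is a probability density with mean and variance $j+1$. As a function of $j$, it is a probability distribution with mean and variance $s$. By [6, Cor. II.1.11],

$$J^{j+1}=\int_0^\infty p_j(s)S(\tau s)\,ds\quad\text{strongly},\qquad\|J^j\|\le M(1+\omega\tau)^{-j}.\tag{3.1}$$

### 3.1. Convergence of the gains

**Lemma 3.1.** *Let $\nu=\frac12$, or let $\nu=1$ if $S$ is analytic. For $r=0,1,2$ and $j\ge0$,*
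$$\|(\nabla^ra)_j\|\le C(j+1)^{-(r+1)\nu}e^{-c\tau j}.$$
*Consequently, $\|a\|_1\le C\tau^{-1/2}$ and $\|b\|_1\le C\lambda$. In the analytic case, $\|a\|_1\le C\lambda$ and $\|b\|_1\le C$.*

*Proof.* For $j\ge1$ we have $p_j'=p_{j-1}-p_j$, and therefore

$$a_j=\int_0^\infty p_j'(s)S(\tau s)\,ds.\tag{3.2}$$

Stirling's formula gives $\int|p_j'|=2p_j(j)\le j^{-1/2}$. In the analytic case, (2.2) and (3.1) give $\|a_j\|\le M_1\int p_j(s)s^{-1}ds=M_1/j$. Thus $\|a_j\|\le C(j+1)^{-\nu}$ for all $j\ge0$.

For $j\ge r$ and $m=\lfloor(j-r)/4\rfloor$,
$$(\nabla^ra)_j=(-1)^rJ^{j-r}(I-J)^{r+1}=(-1)^ra_m^{r+1}J^{j-r-(r+1)m}.$$
The last exponent is at least $(j-r)/4$, so (3.1) yields the estimate. The terms with $j<r$ are bounded by $C$. ∎

The gain of the scheme without spatial discretization is
$$\gamma_\tau=\sup_{\|v_j\|\le1}\Big\|\sum_{j\ge0}a_jDv_j\Big\|.$$

**Lemma 3.2.**

*(i) We have $\gamma_\tau\le\gamma^*$. If $B$ is admissible or $X$ is reflexive, then $\gamma_\tau\to\gamma^*$ as $\tau\to0$.*

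*(ii) For every $t>0$, $\liminf_{\tau\to0}\|J^{\lceil t/\tau\rceil}\|\ge\|S(t)\|$. At every Lebesgue point of $\|S(\cdot)\|$, the limit exists and equals $\|S(t)\|$.*

*Proof.* (i) Applying (3.1) in $X_{-1}$ gives $a_jD=\int_0^\infty p_j(t/\tau)S_{-1}(t)B\,dt$. Hence

$$\sum_{j\ge0}a_jDv_j=\Phi w,\qquad w(t)=\sum_{j\ge0}p_j(t/\tau)v_j .\tag{3.3}$$

Since $\|w\|_\infty\le\sup_j\|v_j\|$, we obtain $\gamma_\tau\le\gamma^*$.

Let $\|u\|_\infty\le1$ and $\sigma>0$, and put $u_\sigma(t)=\sigma^{-1}\int_0^te^{-(t-s)/\sigma}u(s)\,ds$. This function is bounded by $1$ and has Lipschitz constant at most $2/\sigma$. By Fubini's theorem, $\Phi u_\sigma=(I-\sigma A_{-1})^{-1}\Phi u$. For $v_j=u_\sigma(j\tau)$, the function $w$ in (3.3) satisfies
$$\|w(t)-u_\sigma(t)\|\le\frac2\sigma\sum_jp_j(t/\tau)\,|j\tau-t|\le\frac2\sigma\sqrt{\tau t}.$$
Thus $\Phi w\to\Phi u_\sigma$ as $\tau\to0$, and $\Phi u_\sigma\to\Phi u$ as $\sigma\to0$, both in $X_{-1}$.

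If $B$ is admissible, both limits hold in $X$, the first one by (2.3). This gives $\|\Phi u\|\le\liminf\gamma_\tau$. If $X$ is reflexive, its closed balls are weakly compact and hence closed in $X_{-1}$. Then $\liminf\gamma_\tau<\infty$ implies $\Phi u\in X$ for all $u$, so that $B$ is admissible.

(ii) With $k=\lceil t/\tau\rceil$ we have $J^k=\int q(s)S(s)\,ds$ for the probability density $q(s)=\tau^{-1}p_{k-1}(s/\tau)$. For small $\tau$, it satisfies $\int(s-t)^2q(s)\,ds\le C_t\tau$ and $q\le C_t\tau^{-1/2}$. The first bound gives $J^k\to S(t)$ strongly, which proves the inequality. With $f=\|S(\cdot)\|$ and any $r>0$, Chebyshev's inequality yields
$$\|J^k\|\le f(t)+\frac{C_t}{\sqrt\tau}\int_{|s-t|\le r\sqrt\tau}|f(s)-f(t)|\,ds+\frac{MC_t}{r^2}.$$
At a Lebesgue point, let $\tau\to0$ and then $r\to\infty$. ∎

Now fix an approximation of accuracy $(\varepsilon,\delta)$ and define, on $\ell^\infty_-(X)$,
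$$F=G_n-G,\qquad Ty=\tau^{-1}a*(F\nabla y)=\tau^{-1}b*(Fy).$$

**Lemma 3.3.** *Suppose that $I-T$ is invertible and $\|(I-T)^{-1}\|\le\Lambda$. Then the scheme is stable, and*

$$|\gamma_{n,\tau}-\gamma_\tau|\le\Lambda\Big(\delta\|a\|_1+\sup_{\|u\|_\infty\le1}\|T(a*Du)\|_\infty\Big),\tag{3.4}$$

$$\gamma_\tau\le(1+\|T\|)\gamma_{n,\tau}+\delta\|a\|_1,\tag{3.5}$$

$$\sup_{m\ge1}\|E_nJ_n^mP_n-J^m\|\le C\Lambda\varepsilon/\tau.\tag{3.6}$$

*Proof.* We have $(I-G/\tau)^{-1}=I-J$. For $r\in\ell^\infty_-(X)$, the equation $y-\tau^{-1}G\nabla y=r$ is therefore equivalent to

$$y^k=Jy^{k-1}+(I-J)r^k.\tag{3.7}$$

By (3.1), its only bounded solution is $y=a*r$.

Let $x$ be a bounded solution of (1.5) on $k\le0$ with bounded input $u$, and put $y_n=E_nx$. Applying $E_nA_n^{-1}$ to (1.5) gives

$$y_n-\tau^{-1}G_n\nabla y_n=D_nu.\tag{3.8}$$

Writing $G_n=G+F$, we obtain

$$(I-T)y_n=a*D_nu.\tag{3.9}$$

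Suppose that $A_nw=\mu w$ with $w\neq0$ and $|1-\tau\mu|\le1$. Then $x^k=(1-\tau\mu)^{-k}w$, $k\le0$, is a nonzero bounded solution for $u=0$. In the real case, take its real or imaginary part. Since $E_n$ and $I-T$ are injective, this contradicts (3.9). Hence the scheme is stable.

The bounded solution for the input $u$ is now $x^k=\tau\sum_jJ_n^{j+1}B_nu^{k-j}$. Put $y=a*Du$. Then $\gamma_{n,\tau}$ and $\gamma_\tau$ are the suprema of $\|y_n\|_\infty$ and $\|y\|_\infty$ over $\|u\|_\infty\le1$. Equation (3.9) can be written in the two forms
$$(I-T)(y_n-y)=a*(D_n-D)u+Ty,\qquad y=(I-T)y_n-a*(D_n-D)u.$$
They give (3.4) and (3.5).

For (3.6), fix $m\ge1$ and $\|x_0\|\le1$. Put $y^k=J^{k+m}x_0$ and $y_n^k=E_nJ_n^{k+m}P_nx_0$ for $k>-m$, and let both vanish for $k\le-m$. The sequences $y-\tau^{-1}G\nabla y$ and $y_n-\tau^{-1}G_n\nabla y_n$ vanish except at $k=1-m$. There they equal $-Gx_0/\tau$ and $-G_nx_0/\tau$. Therefore,
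$$\big((I-T)(y_n-y)\big)^k=\tau^{-1}(a*F\nabla y)^k-\tau^{-1}a_{k+m-1}Fx_0.$$
By Lemma 3.1, $\|(\nabla y)^k\|\le C(k+m)^{-1/2}$ for $k>-m$. The sums $\sum_{j=0}^l(j+1)^{-1/2}(l-j+1)^{-1/2}$ are bounded uniformly in $l$. Hence the right-hand side has norm at most $C\varepsilon/\tau$. ∎

The obvious bound for $T$ contains a logarithm. The next lemma shows that $T^2$ contains only one logarithm as well. We use summation by parts in the form

$$\sum_{j=l}^{m}b_jFz^{k-j}=a_mFz^{k-m}-a_{l-1}Fz^{k-l}+\sum_{j=l}^{m-1}a_jF(\nabla z)^{k-j}.\tag{3.10}$$

**Lemma 3.4.** *We have $\|T\|\le C\lambda\varepsilon/\tau$ and $\|T^2\|\le C\lambda\varepsilon^2/\tau^2$. If $S$ is analytic, then $\|T\|\le C\varepsilon/\tau$.*

*Proof.* The bounds for $T$ follow from Lemma 3.1. Further, $T^2y=\tau^{-2}h*(Fy)$ with $h_k=\sum_{j=0}^kb_jFb_{k-j}$. For $m=\lfloor k/2\rfloor$, formula (3.10) gives
$$\sum_{j=0}^mb_jFb_{k-j}=a_mFb_{k-m}+\sum_{j<m}a_jF(\nabla b)_{k-j}.$$
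By Lemma 3.1, the norm of this expression is at most
$$C\varepsilon e^{-c\tau k}\Big((k+1)^{-1}+(k+1)^{-3/2}\sum_{j<m}(j+1)^{-1/2}\Big)\le\frac{C\varepsilon e^{-c\tau k}}{k+1}.$$
The rest of $h_k$ is $\sum_{j<k-m}b_{k-j}Fb_j$. It satisfies the same bound, by the same argument with the factors in reverse order. Thus $\|h\|_1\le C\varepsilon\lambda$. ∎

On trajectories of an admissible system, the logarithm in the bound for $T$ comes with a vanishing factor.

**Lemma 3.5.** *Let $B$ be admissible, and put $\theta=\eta(\lambda^{-1/2})+\gamma^*\lambda^{-1/2}$. Then*
$$\|T(a*Du)\|_\infty\le C\theta\lambda\varepsilon/\tau\quad\text{whenever }\|u\|_\infty\le1.$$

*Proof.* Put $y=a*Du$, so that $\|y\|_\infty\le\gamma^*$, and let $R=\lceil\lambda\rceil$. Consider a block of indices $N\le j<2N$ with $N\in\{1,2,4,\dots\}$ and $N\le(R^2\tau)^{-1}$. With $m=RN$, split $y=y_1+y_2$, where
$$y_1^k=\sum_{i<m}a_iDu^{k-i},\qquad y_2^k=J^my^{k-m}.$$

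We have $s\sum_{i<m}p_i(s)=\sum_{i<m}(i+1)p_{i+1}(s)\le m$ and $m\tau\le1/\lambda$. By (3.3), $y_1^k=\Phi w$ for a function $w$ with $\|w(t)\|\le\min\{1,(\lambda t)^{-1}\}$. Splitting $w$ at $t=\lambda^{-1/2}$ gives $\|y_1\|_\infty\le\theta$.

Next, $\|y_2\|_\infty\le M\gamma^*$. By (3.7), $(\nabla y_2)^k=a_m(Du^{k-m}-y^{k-m-1})$, so $\|\nabla y_2\|_\infty\le C\gamma^*(RN)^{-1/2}$. We estimate the contribution of $y_1$ directly and that of $y_2$ by (3.10). This yields
$$\Big\|\sum_{j=N}^{2N-1}b_jFy^{k-j}\Big\|\le C\varepsilon\big(\theta+\gamma^*N^{-1/2}+\gamma^*R^{-1/2}\big).$$
There are at most $3\lambda$ such blocks, and $\sum_NN^{-1/2}\le C$. Together they contribute at most $C\varepsilon\lambda\theta$.

Every remaining index satisfies $j=0$ or $j>(R^2\tau)^{-1}$. By Lemma 3.1, these indices contribute at most $C\varepsilon\gamma^*(1+\log R)\le C\varepsilon\lambda\theta$. ∎

We can now state the main result.

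**Theorem 3.6.** *Assume (2.1), and let approximations with accuracies $(\varepsilon_n,\delta_n)$ be given. Let $\tau_n\to0$, and suppose that*

$$\varepsilon_n=O\big(\tau_n/|\log\tau_n|\big)\quad\text{and}\quad\delta_n=o\big(\sqrt{\tau_n}\big),\tag{S1}$$

*or that $S$ is analytic and*

$$\varepsilon_n=o(\tau_n)\quad\text{and}\quad\delta_n=o\big(1/|\log\tau_n|\big).\tag{S2}$$

*Then the scheme (1.5) with $\tau=\tau_n$ is stable for large $n$, and the following hold.*

*(i) If $B$ is admissible, then*
$$\lim_{n\to\infty}\gamma_{n,\tau_n}=\gamma^*.$$

*(ii) If $X$ is reflexive and $B$ is not admissible, then $\gamma_{n,\tau_n}\to\infty$.*

*(iii) For all $t>0$, $\liminf_n\beta_{n,\tau_n}(t)\ge\|S(t)\|$. Moreover, $\beta_{n,\tau_n}(t)\to\|S(t)\|$ for almost every $t>0$, and for every $t>0$ if $S$ is analytic.*

*Proof.* Under (S1), Lemma 3.4 shows that $\|T\|$ stays bounded and that $\|T^2\|=O(1/\lambda)\to0$. Under (S2), it shows that $\|T\|\to0$. In both cases, $(I-T)^{-1}=(I+T)(I-T^2)^{-1}$ exists and is uniformly bounded for large $n$. Thus Lemma 3.3 applies. In both cases we also have $\varepsilon_n/\tau_n\to0$ and, by Lemma 3.1, $\delta_n\|a\|_1\to0$.

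Let $B$ be admissible. Under (S1), the supremum in (3.4) tends to zero by Lemmas 3.5 and 2.2. Under (S2), it is at most $\|T\|\gamma^*\to0$. Hence (i) follows from Lemma 3.2(i).

Statement (ii) follows from (3.5) and Lemma 3.2(i). Statement (iii) follows from (3.6) and Lemma 3.2(ii). Here we use that $\|S(\cdot)\|$ is bounded and lower semicontinuous, and continuous on $(0,\infty)$ in the analytic case. ∎

If $\varepsilon_n$ and $\delta_n$ are positive and tend to zero, then $\tau_n=\sqrt{\varepsilon_n}+\delta_n$ satisfies (S1). This choice requires no knowledge of $M$ or $\omega$.

**Corollary 3.7.** *Assume (2.1) and let $B$ be admissible. Suppose that $G_n\to G$ in norm and $D_n\to D$ strongly. Then Theorem 3.6 applies, with suitable step sizes, to the restriction of the inputs to any finite-dimensional subspace $U_0\subseteq U$. The resulting limits $\gamma^*(U_0)$ satisfy*
$$\gamma^*=\sup_{U_0}\gamma^*(U_0)\le\liminf_{n\to\infty}\gamma_n^*.$$

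*Proof.* On $U_0$, strong convergence is norm convergence. Finitely supported sequences suffice in the definition of $\gamma_\tau$, so $\gamma_\tau\le\sup_{U_0}\gamma^*(U_0)\le\gamma^*$. Letting $\tau\to0$ gives the equality. Lemma 3.2(i), applied to (1.4), gives $\gamma_{n,\tau}\le\gamma_n^*$ and hence the inequality. ∎

In particular, any upper bound for the semidiscrete gains passes to the limit. This is the type of estimate sought in [8].

### 3.2. Necessity of the step size conditions

**Theorem 3.8.** *Let $(\varepsilon_n)$, $(\delta_n)$, and $(\tau_n)$ be positive null sequences.*

*(i) If (S1) fails, there are an exponentially stable admissible system and approximations with accuracies $(\varepsilon_n,\delta_n)$ such that $\gamma_{n,\tau_n}\not\to\gamma^*$. One can take $X$ reflexive and $U=\mathbb C$.*

*(ii) If (S2) fails, there are an exponentially stable, analytic, admissible system and approximations with accuracies $(\varepsilon_n,\delta_n)$ such that $\gamma_{n,\tau_n}\not\to\gamma^*$.*

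*Proof.* In each case, $X$ is an $\ell^2$- or $\ell^1$-sum of finite-dimensional complex spaces. The operator $G$ is block diagonal with block norms tending to zero, and $D$ has rank at most one. Truncation to sufficiently many blocks thus has accuracy $(\varepsilon_n/2,\delta_n/2)$. Along a subsequence, we perturb $G_n$ and $D_n$ within the retained blocks by at most $\varepsilon_n/2$ and $\delta_n/2$. We then put $A_n=(G_n|_{X^n})^{-1}$ and $B_n=-A_nD_n$. We omit the index $n$ on $\varepsilon$, $\delta$, and $\tau$.

**Case 1: $\delta/\sqrt\tau\not\to0$.** Take $X=\ell^2$, $A=\operatorname{diag}(-1+im)$, and $B=0$. Put $D_n=\frac\delta2e_m$ with $m=\lceil\tau^{-1/2}\rceil$. Summing a geometric series gives
$$\gamma_{n,\tau}=\frac\delta2\,\frac{\tau|1-im|}{|1+\tau-im\tau|-1}\ge\frac\delta2\,\frac{m}{1+m^2\tau/2}\ge\frac{\delta}{6\sqrt\tau},$$
whereas $\gamma^*=0$.

**Case 2: $\varepsilon\lambda/\tau$ is unbounded.** We first show that for small $\tau$ there is a polynomial $f$ in $e^{-s}$ with $|f|\le1$ on $[0,\infty)$ and

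$$\sum_{j\ge2}\Big|\int_0^\infty p_j''(s)e^{-\sqrt\tau s}f(s)\,ds\Big|\ge\frac{\lambda}{100}.\tag{3.11}$$

For $j\ge17$, two integrations by parts give
$$\int_0^\infty p_j''(s)e^{i\sqrt s}\,ds=-\frac1{4j}\int_0^\infty p_{j-1}(s)\big(1+is^{-1/2}\big)e^{i\sqrt s}\,ds.$$
The density $p_{j-1}$ has mean and variance $j$, and $\cos(\sqrt s-\sqrt j)\ge1-(s-j)^2/(2j)$. Hence $|\int p_{j-1}(s)e^{i\sqrt s}ds|\ge\frac12$. By the Cauchy–Schwarz inequality, $\int p_{j-1}(s)s^{-1/2}ds\le(j-1)^{-1/2}\le\frac14$. The displayed integral therefore has modulus at least $1/(16j)$.

Since $p_j''=p_{j-2}-2p_{j-1}+p_j$, inserting the factor $e^{-\sqrt\tau s}$ changes it by at most $\sqrt\tau\int s|p_j''(s)|\,ds\le4j\sqrt\tau$. Summing over $17\le j\le\tau^{-1/4}$ gives at least $\lambda/64-C$. By the Weierstrass theorem, $e^{i\sqrt s}$ is a pointwise limit of polynomials in $e^{-s}$ bounded by $1$. Dominated convergence now gives (3.11).

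Choose a subsequence whose $m$th member has $\tau$ small enough for (3.11) and satisfies $\varepsilon\lambda/\tau\ge4^m$. Let $Y_m$ be the span of the exponentials occurring in the corresponding $f$, with the supremum norm on $[0,\infty)$. Let $X$ be the $\ell^2$-sum of the blocks $\mathbb C\oplus_2Y_m$, $m\ge1$. On the $m$th block, define
$$S(t)(z,g)=\big(e^{-t/\tau}z,\ e^{-t/\sqrt\tau}g(\cdot+t/\tau)\big),\qquad Dv=(2^{-m}v,0).$$
Then $\|S(t)\|\le e^{-t}$, and the $m$th block of $G$ has norm at most $\sqrt\tau$. The operator $B=-A_{-1}D$ satisfies $\int_0^\infty\|S_{-1}(t)B\|\,dt\le\sum_m2^{-m}$. It is thus admissible with $\gamma^*\le1$.

For the $m$th member of the subsequence, add the map $(z,g)\mapsto(0,\frac\varepsilon2zf)$ to the $m$th block of $G_n$. This perturbation is triangular, so $G_n$ stays invertible on $X^n$ and the scheme is stable. On that block, (3.8) becomes
$$2z^k-z^{k-1}=2^{-m}u^k,\qquad g=\frac{\varepsilon}{2\tau}\,b*(zf).$$
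Every sequence $z$ bounded by $2^{-m}/3$ arises from an input bounded by $1$. By (3.2), the integrals in (3.11) equal $-(b_jf)(0)$. Choosing the phases of $z$ accordingly yields
$$\gamma_{n,\tau}\ge\frac{\varepsilon}{2\tau}\cdot\frac{2^{-m}}3\cdot\frac\lambda{100}\ge\frac{2^m}{600}.$$
Cases 1 and 2 prove (i).

**Case 3: $\delta\lambda\not\to0$.** Take $X=U=\ell^1(\mathbb N_0)$, $A=-\operatorname{diag}(2^m)$, and $B=0$. Choose $d$ with $\frac12<2^d\tau\le1$, and let $\pi_d$ project onto the coordinates $0,\dots,d$. For $m\le d$, put $v_j=e_m$ if $2^{d-m}\le j<2^{d-m+1}$. Put $v_j=0$ for all other $j$. The $m$th coordinate of $\sum_ja_j\pi_dv_j$ is $r-r^2$, where $r=(1+2^m\tau)^{-2^{d-m}}\in[e^{-1},\frac23]$. Hence

$$\Big\|\sum_ja_j\pi_dv_j\Big\|\ge\tfrac29(d+1).\tag{3.12}$$

With $D_n=\frac\delta2\pi_d$ we obtain $\gamma_{n,\tau}\ge\delta\lambda/9$, whereas $\gamma^*=0$.

**Case 4: $\varepsilon\ge2\kappa\tau$ along a subsequence, for some $\kappa>0$.** Take $B=0$ and an $\ell^2$-sum with one block $\mathbb C^2$ for each member of the subsequence. On that block, let
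$$G=\tau\begin{pmatrix}-1&9/\kappa\\0&-1\end{pmatrix},\qquad G_n=\tau\begin{pmatrix}-1&9/\kappa\\ \kappa&-1\end{pmatrix}.$$
The blocks of $A$ are $\tau^{-1}$ times a fixed Hurwitz matrix, so (2.1) and (2.2) hold. The perturbed block has eigenvalues $2\tau$ and $-4\tau$. Thus $(I-\tau A_n)^{-1}$ has the eigenvalue $2$ and the scheme is unstable. If $D_n$ is a corresponding eigenvector of norm $\delta/2$, a constant input produces an unbounded state. Cases 3 and 4 prove (ii). ∎

Theorems 3.6 and 3.8 together solve Problem 2.4.

### 3.3. Convergence rates for analytic systems

We now assume that $S$ is analytic and that, for some $\alpha\in(0,1)$ and $K>0$,

$$\|S_{-1}(t)B\|_{\mathfrak L(U,X)}\le Kt^{\alpha-1}\quad\text{for all }t>0.\tag{3.13}$$

This condition implies admissibility. It holds if $B\in\mathfrak L(U,X_{-1+\alpha})$, as assumed in [8].

**Theorem 3.9.** *Fix $\alpha\in(0,1)$.*

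*(i) Assume (2.1), (2.2), and (3.13). There are $c_0,C>0$, depending only on $M$, $\omega$, $M_1$, and $\alpha$, with the following property. If an approximation has accuracy $(\varepsilon,\delta)$ and $\varepsilon/c_0\le\tau\le1/e$, then the scheme is stable and*
$$|\gamma_{n,\tau}-\gamma^*|\le C\big(K\tau^\alpha+\delta|\log\tau|\big).$$
*For small $\varepsilon,\delta>0$, the step size $\tau=\varepsilon/c_0+\delta^{1/\alpha}$ thus gives an error $O(\varepsilon^\alpha+\delta|\log\delta|)$.*

*(ii) For all small $\varepsilon,\delta>0$, there are two systems satisfying these assumptions with $M=\omega=1$ and $M_1=K=2$ that have a common approximation of accuracy $(\varepsilon,\delta)$, and whose optimal input gains differ by at least $c(\varepsilon^\alpha+\delta|\log\delta|)$. Here $c>0$ is absolute.*

*Proof.* (i) In this proof, $C$ may also depend on $\alpha$. Put $\psi(s)=\tau S_{-1}(\tau s)B$. By (2.2) and (3.13), $\|\psi^{(r)}(s)\|\le CK\tau^\alpha s^{\alpha-1-r}$ for $r=0,1,2$. Moreover, $a_jD=\int p_j(s)\psi(s)\,ds$.

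Let $j\ge1$ and $m=j+1$. Then
$$\|\psi(s)-\psi(m)-(s-m)\psi'(m)\|\le CK\tau^\alpha m^{\alpha-2}(s-m)^2\Big(\frac1s+\frac1m\Big).$$
For $s\ge m/2$ this is Taylor's theorem. For $s<m/2$, each term on the left is at most $CK\tau^\alpha m^\alpha/s$. The density $p_j$ has mean $m$, and $\int p_j(s)(s-m)^2(s^{-1}+m^{-1})\,ds\le3$. Hence
$$\|a_jD-\psi(j+1)\|\le CK\tau^\alpha(j+1)^{\alpha-2}.$$
This also holds for $j=0$, since $\|a_0D\|\le\Gamma(\alpha)K\tau^\alpha$. It follows that

$$\|a_jD\|\le CK\tau^\alpha(j+1)^{\alpha-1},\qquad\|b_jD\|\le CK\tau^\alpha(j+1)^{\alpha-2}.\tag{3.14}$$

We compare $\Phi u=\int_0^\infty\psi(s)u(\tau s)\,ds$ with $\sum_ja_jDv_j$, where $v_j=\int_j^{j+1}u(\tau s)\,ds$. This gives
$$0\le\gamma^*-\gamma_\tau\le\sum_{j\ge0}\int_j^{j+1}\|\psi(s)-a_jD\|\,ds\le CK\tau^\alpha.$$

By Lemma 3.4, we can choose $c_0\le1$ such that $\varepsilon\le c_0\tau$ implies $\|T\|\le\frac12$. The map $u\mapsto T(a*Du)$ is convolution with the kernel $\tau^{-1}\sum_{j=0}^kb_jFa_{k-j}D$. We estimate the terms with $j>k/2$ directly and apply (3.10) to the others. By Lemma 3.1 and (3.14), the $k$th kernel entry has norm at most
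$$C\,\frac\varepsilon\tau\,K\tau^\alpha(k+1)^{\alpha-2}\log(k+2).$$
The sum over $k$ is at most $CK\tau^\alpha$. Now (3.4) and $\|a\|_1\le C\lambda$ prove (i).

(ii) On $X=U=\mathbb C$, take $D=\varepsilon^\alpha$ and either $A=-1/\varepsilon$ or $A=-(1+i)/\varepsilon$. The first system approximates both with accuracy $(\varepsilon,0)$. The optimal gains are $\varepsilon^\alpha$ and $\sqrt2\,\varepsilon^\alpha$.

Next, take $X$, $U$, and $A$ from Case 3 above, and either $D=0$ or $D=\delta\pi_d$. Here $d$ is the largest integer with $2^{d\alpha}\delta\le1$. A sufficiently long truncation with $B_n=0$ approximates both systems with accuracy $(\varepsilon,\delta)$. By Lemma 3.2(i) and (3.12) with $\tau=2^{-d}$, their gains differ by at least $\frac29\delta(d+1)\ge\frac29\delta|\log\delta|$.

All four systems satisfy (2.1), (2.2), and (3.13) with the stated constants, since $se^{-s}\le1$ and $s^{1-\alpha}e^{-s}\le1$. The pair with the larger difference proves (ii). ∎

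By (i), a single discretization yields the valid gain $\gamma(s)=\big(\gamma_{n,\tau}+C(K\tau^\alpha+\delta|\log\tau|)\big)s$.

## 4. Approximation of the optimal ISS gains for boundary control systems

We turn to Problem 2.5. In (1.2), let $A=\mathfrak A|_{\ker\mathfrak D}$ generate a semigroup satisfying (2.1). Let $\mathfrak D$ have a linear right inverse $\mathfrak D_0$ that is bounded for the graph norm of $\mathfrak A$. Fattorini's transformation [7, 13] gives (1.1) with $B=\mathfrak A\mathfrak D_0-A_{-1}\mathfrak D_0$.

We adopt the pre-boundary closure discretization of [8, Sec. 4], in which the boundary unknowns are retained:
$$\mathcal R_n\dot{\tilde x}=\mathfrak A_n\tilde x,\qquad\mathfrak D_n\tilde x=P_n^Uu.$$
Here $\mathfrak A_n,\mathcal R_n\colon\tilde X^n\to X^n$ and $\mathfrak D_n\colon\tilde X^n\to U^n$ are linear maps between finite-dimensional spaces, and $P_n^U\in\mathfrak L(U,U^n)$. The maps $P_n$ and $E_n$ are as in Definition 2.3. We assume that $\mathfrak D_n$ is onto and that $\mathcal R_n$ maps $\ker\mathfrak D_n$ bijectively onto $X^n$. Choose a bounded linear map $\mathfrak D_{n,0}$ with $\mathfrak D_n\mathfrak D_{n,0}=P_n^U$, and define $A_n$ and $B_n$ by
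$$A_n\mathcal R_n=\mathfrak A_n\ \text{ on }\ker\mathfrak D_n,\qquad B_n=(\mathfrak A_n-A_n\mathcal R_n)\mathfrak D_{n,0}.$$

**Theorem 4.1.** *In this setting, consider for $f\in X$ and $v\in U$ the stationary problems*
$$\mathfrak Ax=f,\quad\mathfrak Dx=v\qquad\text{and}\qquad\mathfrak A_n\tilde x=P_nf,\quad\mathfrak D_n\tilde x=P_n^Uv.$$
*Suppose that the second problem is always uniquely solvable and that*
$$\|E_n\mathcal R_n\tilde x-x\|\le\varepsilon_n\|f\|+\delta_n\|v\|.$$
*Then $(A_n,B_n)$ is an approximation of accuracy $(\varepsilon_n,\delta_n)$. In particular, if the system is admissible and $\tau_n\to0$ satisfies (S1), or (S2) in the analytic case, then $\gamma_{n,\tau_n}\to\gamma^*$.*

*Proof.* We have $D=\mathfrak D_0-A^{-1}\mathfrak A\mathfrak D_0$, so $\mathfrak AD=0$ and $\mathfrak DD=I$. Hence $x=Gf+Dv$.

Unique solvability of the second problem makes $A_n$ injective, hence invertible. Since $\tilde x-\mathfrak D_{n,0}v\in\ker\mathfrak D_n$, we have $P_nf=A_n\mathcal R_n\tilde x+B_nv$. Thus $E_n\mathcal R_n\tilde x=G_nf+D_nv$. Taking $v=0$ or $f=0$ gives the accuracy, and Theorem 3.6 applies. ∎

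An error estimate for the stationary boundary value problem is therefore enough. In contrast to [8, Thm. 4.1], we need neither bounded imaginary powers nor uniform bounds on $E_nA_nP_n$.

For Galerkin methods, the required convergence follows from the usual duality argument. Let $\Omega$ be a bounded Lipschitz domain, $X=L^2(\Omega)$, and $V$ a closed subspace with $H_0^1(\Omega)\subseteq V\subseteq H^1(\Omega)$. Let $\mathfrak a$ be a bounded form on $H^1(\Omega)$ that is coercive on $V$, and let $-A$ be the operator associated with $\mathfrak a$ on $V$. Then (2.1) and (2.2) hold.

Dirichlet inputs enter through a lifting $W\in\mathfrak L(U,H^1(\Omega))$, and Neumann or Robin inputs through $\mathcal N\in\mathfrak L(U,V')$. Put $Hv=\mathcal Nv-\mathfrak a(Wv,\cdot)$, and let $Z\colon V'\to V$ be the solution operator of $\mathfrak a$. The steady-state map is $D=W+ZH$.

**Corollary 4.2.** *Let $X^n\subset V$ be finite-dimensional with $\operatorname{dist}_{H^1}(\phi,X^n)\to0$ for every $\phi\in V$. Let $E_n$ be the inclusion, $P_n$ the $L^2$-projection, and $Z_n$ the Galerkin solution operator. Define $A_n$ and $B_n$ by $G_n=-Z_n|_X$ and $D_n=P_nW+Z_nH$. Then these approximations have accuracies $(\varepsilon_n,\delta_n)\to(0,0)$, and $\gamma_{n,\tau_n}\to\gamma^*\in[0,\infty]$ for all $\tau_n\to0$ satisfying (S2).*

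*Proof.* Céa's lemma [5] for the adjoint form gives $Z_n^*\to Z^*$ strongly. The embedding $X\to V'$ is compact, so this convergence holds in the norm of $\mathfrak L(X,V)$. By duality, $\|Z_n-Z\|_{\mathfrak L(V',X)}\to0$. Further, $\|P_nW-W\|_{\mathfrak L(U,X)}\to0$, because $W$ is compact into $X$ and $P_n\to I$ strongly. Now apply Theorem 3.6(i) and (ii). ∎

This covers mixed boundary conditions and bounded measurable coefficients, without any quasi-uniformity of the meshes.

## 5. Examples

### 5.1. A wave equation with boundary input

Consider
$$w_{tt}=w_{\xi\xi}\ \text{ on }(0,1),\qquad w(t,0)=0,\qquad w_\xi(t,1)+w_t(t,1)=u(t).$$
The state is $x=(w,w_t)$, with the energy norm $\|x\|^2=\int_0^1(|w_\xi|^2+|w_t|^2)\,d\xi$. For $t\ge2$, the method of characteristics gives $w_t+w_\xi=u(t-1+\xi)$ and $w_t-w_\xi=-u(t-1-\xi)$. Thus
$$\|x(t)\|^2=\frac12\int_{t-2}^t|u(s)|^2\,ds.$$
The system is exponentially stable and admissible, with $\gamma^*=1$. It is not analytic.

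Let $h=1/n$. We use the finite difference scheme
$$\dot w_j=v_j,\qquad h\dot v_j=s_{j+1}-s_j\qquad(1\le j\le n),$$
where $w_0=0$, $s_j=(w_j-w_{j-1})/h$ for $j\le n$, and $s_{n+1}=u-v_n$. The map $E_n$ interpolates the $w_j$ linearly and assigns the velocity $v_j$ to the cell $((j-1)h,jh)$. The map $P_n$ takes nodal values of the first component and cell averages of the second.

We have $G(f,g)=(w,f)$ with $w'(\xi)=-f(1)-\int_\xi^1g$. The discrete stationary problem has the solution $v_j=f(jh)$ and $s_j=w'((j-1)h)$. Poincaré's inequality on each cell gives $\|G_n-G\|\le h$. The steady state $(u\xi,0)$ is reproduced exactly, so $D_n=D$. Theorem 3.6 yields
$$\gamma_{n,\tau_n}\to1\qquad\text{for }\tau_n=\frac{\log n}{n}.$$

The semidiscrete gains diverge. Put $\vartheta=\frac{(2n-1)\pi}{2n+1}$ and $\mu=\frac2h\sin\frac\vartheta2$. Since $\sin((n+1)\vartheta)=\sin(n\vartheta)$, the functions $w_j(t)=\mu^{-1}\sin(j\vartheta)\sin(\mu t)$ solve the scheme with the input $u=v_n$. This input has amplitude $|\sin(n\vartheta)|=\sin\frac\pi{2n+1}$. Once in every period, the squared norm of the state equals $h\sum_j\sin^2(j\vartheta)=h(2n+1)/4\ge\frac12$. Letting $t\to\infty$ in the ISS estimate gives
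$$\gamma_n^*\ge\frac{2n+1}{\sqrt2\,\pi}.$$

Hence no limit of bounds on the semidiscrete gains can give a finite gain here. The cause is the well-known weak damping of high-frequency discrete modes [2], which can also be remedied by numerical viscosity [17].

### 5.2. The Dirichlet controlled heat equation

Consider $x_t=x_{\xi\xi}$ in $L^2(0,1)$, with Dirichlet inputs at both ends and $U=\mathbb R^2$ Euclidean. As in [8, Sec. 5], we use $A_n=h^{-2}\operatorname{tridiag}(1,-2,1)$ and $B_n=h^{-2}[e_1\ e_{n-1}]$, and $E_n$ is linear interpolation with zero boundary values. We choose $P_n$ so that $E_nP_n$ is the orthogonal projection.

The finite element mass matrix is $h(I+h^2A_n/6)$. Hence $E_n(A_n^{-1}+h^2/6)P_nf$ is the Galerkin approximation of $Gf$, which equals its nodal interpolant. It follows that $\|G_n-G\|\le h^2/\pi^2+h^2/6\le h^2$. The steady states differ only on the two boundary cells, and $\|D_n-D\|=\sqrt{h/3}$.

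The sine expansion gives
$$\|S_{-1}(t)B\|^2\le4\pi^2\sum_{m\ge1}m^2e^{-2\pi^2m^2t}\le Ct^{-3/2},$$
so (3.13) holds with $\alpha=\frac14$. For $\tau_n=h^2/c_0$ and large $n$, Theorem 3.9 yields
$$|\gamma_{n,\tau_n}-\gamma^*|\le Cn^{-1/2}\log n .$$

## 6. Discussion

For exponentially stable admissible systems, norm convergence of the discretized stationary problem determines the optimal ISS gain. The implicit Euler method acts by averaging the input, as (3.3) shows, so time discretization alone never increases the gain. If the step size is not too small, it also absorbs the spatial error. Conditions (S1) and (S2) say exactly how small the step size may be.

The results have several limitations. Exponential stability is assumed, although its constants are not needed in Theorem 3.6. The requirement $\varepsilon_n,\delta_n\to0$ forces $A^{-1}$ and $D$ to be compact. An upper bound for $\gamma^*$ from a single discretization is proved only in the setting of Theorem 3.9, and we have not evaluated the constants there. Computing $\gamma_{n,\tau}$ means maximizing a convex function over a finite-dimensional ball, and we make no claim about the cost of this step.

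Finally, the examples showing that the logarithms in (S1) and (S2) are needed use spaces that are not Hilbert spaces. The exact conditions for Hilbert spaces remain open, as do extensions to semilinear and non-autonomous systems.
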